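\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Safe}{\mathcal{SS}}
\newcommand{\Win}{\mathcal{T}}
\newcommand{\Idx}{\mathcal{I}}

\title{Feasibility and Convergence of Decentralized Minimum-Time
Learning Model Predictive Control:\\ A Proof without the Value Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Zhu, St\"urz, Rosolia and
Borrelli on decentralized minimum-time learning model predictive control.
Given an exact model, one successful execution of the task and a local
decomposition of the coupling constraints, every local problem is feasible,
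every agent in closed loop settles at its goal in finite time, and no safe
set is empty. The proof uses no property of the learned value function
except that it is finite on the safe sets. These sets are windows that slide
along stored trajectories, so they eventually contain only the goal, and the
terminal cost then drops out of the optimization. The theorem therefore
holds for every such terminal cost, including ones for which the optimal
cost is not a Lyapunov function.
\end{abstract}

\section{Introduction}

This paper concerns the guarantees of decentralized Learning Model
Predictive Control (LMPC). Several agents with separate dynamics and shared
state constraints repeat a minimum-time task. Between repetitions, their
recorded trajectories are turned into local constraints, terminal sets and
terminal costs. During a repetition they do not communicate. The scheme is
due to Zhu, St\"urz, Rosolia and Borrelli, whose main result
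\cite[Thm.~1]{zhu} establishes persistent feasibility, finite-time
convergence and non-emptiness of the terminal sets.

The usual analysis of Model Predictive Control (MPC) has two ingredients
\cite{mayne}. Invariance of the terminal set allows a plan to be shifted by
one step, and a decrease condition on the terminal cost makes the optimal
cost a Lyapunov function. In LMPC \cite{lmpc} and its time-varying
minimum-time version \cite{mintime}, the terminal set and cost are built
from data. The proof in \cite{zhu} follows this pattern. One proposition
shows, by cases, that the goal can be reached from the terminal sets. A
second completes the optimal plan to a trajectory ending at the goal,
evaluates its cost through the learned value function, and sums a descent
inequality. Recursive feasibility and the descent inequality are referred to
standard MPC theory.

Other treatments also rest on the cost of a stored continuation. Li et al.\
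\cite{li} analyze LMPC as a rollout method, using monotonicity of value
iteration. Bertsekas \cite{bertsekas} tracks the cost of a tentative
complete trajectory. Pustilnik and Borrelli \cite{pustilnik} track the cost
of a backup trajectory in a game-theoretic form of LMPC; theirs is the most
direct argument that we know for a multi-agent LMPC scheme. For
time-invariant MPC, Bahari Kordabad et al.\ \cite{kordabad} characterize
when every feasible plan has a successor with the required cost descent.

We observe that the theorem of \cite{zhu} does not need the second
ingredient. After finitely many steps the terminal set is a single point, so
all plans pay the same terminal cost. Until then, only feasibility matters.
The remaining tools are classical. Shifting a plan under a terminal equality
constraint goes back at least to Keerthi and Gilbert \cite{keerthi}, and
obtaining finite-time arrival from a fixed cost decrease per step is
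familiar from variable-horizon MPC \cite{richards}. The closest precedent
for our observation is the controller of Limon, Alamo and Camacho
\cite{limon}, whose terminal constraint moves through a finite sequence of
sets until it reaches an invariant one.

Our contribution has two parts. First, we prove \cite[Thm.~1]{zhu} directly
from the definitions, with no auxiliary propositions, no cost-to-go and no
appeal to MPC theory. The hypotheses are those of \cite{zhu}: an exact
model, a successful initial execution and a constraint decomposition, with
the feedback applied at all times $t\ge0$. Second, the same proof covers any
terminal cost that is finite on the terminal sets. This matters even for the
original scheme. Its value function admits two readings, and under one of
them the optimal cost can increase along the closed loop. We also recover
the separate corollary of \cite{zhu} on performance, by the classical
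argument and for the other reading only.

\section{Preliminaries}

\subsection{System Description}

Agent $i\in\mathcal M=\{1,\dots,M\}$ has dynamics and local constraints
\begin{equation}\label{eq:local}
x_{i,t+1}=f_i(x_{i,t},u_{i,t}),\quad
x_{i,t}\in\mathcal X_i,\quad u_{i,t}\in\mathcal U_i .
\end{equation}
The stacked state $x_t=(x_{1,t},\dots,x_{M,t})$ must also satisfy
\begin{equation}\label{eq:coupled}
g(x_t)\preceq0,
\end{equation}
where $\preceq$ is read componentwise. The model is exact. The continuity,
compactness and stabilizability conditions of \cite{zhu} will not be needed.

\subsection{Control Objective}

Each iteration starts at the same state $x_S$ and aims at a feasible
equilibrium $x_F$. The stage cost of agent $i$ is
\[
h_i(x)=\begin{cases}0&\text{if }x=x_{i,F},\\
1&\text{otherwise.}\end{cases}
\]
We call the states and inputs $(x^q_{i,t},u^q_{i,t})$, $i\in\mathcal M$,
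$t\ge0$, of iteration $q$ \emph{run $q$}. A run is \emph{successful} if it
satisfies \eqref{eq:local} and \eqref{eq:coupled} at all times and each
agent $i$ is at $x_{i,F}$ from some time on. The least such time is denoted
by $T_i^q$.

\section{Problem Formulation}

This section restates the scheme of \cite{zhu} and its two assumptions.

\subsection{Sampled Safe Sets and Constraint Decomposition}

A \emph{decomposition} of \eqref{eq:coupled} is a family of functions
$g_{i,t}$ such that, for every $t\ge0$ and every stacked state $x$,
\begin{equation}\label{eq:decomp}
g_{i,t}(x_i)\preceq0\ \text{ for all }i\in\mathcal M
\quad\Longrightarrow\quad g(x)\preceq0 .
\end{equation}

\begin{assumption}\label{as:decomp}
From a run that satisfies \eqref{eq:local} and \eqref{eq:coupled}, a
coordinator can construct a decomposition which that run satisfies.
\end{assumption}

As noted in \cite{zhu}, the choice $g_{i,t}(x)=\|x-x^q_{i,t}\|$ is always
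available.

\begin{assumption}\label{as:init}
A successful run $0$ is given. (A finite trajectory is continued by resting
at the goal.)
\end{assumption}

After run $q$, a \emph{candidate} consists of a set
$\Idx\subseteq\{0,\dots,q\}$ containing $q$ and two integers
$\underline t,\bar t\ge0$. It defines the windows and safe sets
\begin{align}
\Win_t&=\{k\in\mathbb Z_{\ge0}:\ t-\underline t\le k\le t+\bar t\},
\nonumber\\
\Safe^q_{i,t}&=\{x^p_{i,k}:\ p\in\Idx,\ k\in\Win_t\},\qquad t\ge0 .
\label{eq:safe}
\end{align}
The coordinator \emph{accepts} the candidate if it finds a decomposition
$g^q_{i,t}$ with
\begin{equation}\label{eq:test}
g^q_{i,t}(x)\preceq0\quad
\text{for all }i,\ t\text{ and }x\in\Safe^q_{i,t}.
\end{equation}
As described in \cite[Sec.~III-C]{zhu}, it tries finitely many candidates,
discarding old runs and narrowing the window until one is accepted. The last
candidate keeps only the latest run: $\Idx=\{q\}$ and
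$\underline t=\bar t=0$. Nothing else about the search will be used.

\subsection{Value Function Approximation}

We let $V_i^q(\cdot,t)$ be \emph{any} real-valued function on
$\Safe^q_{i,t}$. In \cite{zhu} it is the least recorded cost-to-go,
\begin{equation}\label{eq:value}
V_i^q(x,t)=\min_{(p,k):\,x^p_{i,k}=x}J^p_{i,k},\qquad
J^p_{i,k}=\sum_{s\ge k}h_i(x^p_{i,s}).
\end{equation}
The range of $(p,k)$ is specified there by analogy with the single-agent
case. It can be read as all stored visits to $x$, or as those with
$p\in\Idx$ and $k\in\Win_t$. We call these the \emph{unrestricted} and
\emph{windowed} value functions. Theorem~\ref{thm:main} covers both.

\subsection{The Finite Horizon Optimal Control Problem}

Fix a horizon $N\ge1$. A \emph{plan} for agent $i$ at time $t$ of iteration
$q\ge1$ is a sequence $(z_0,v_0,\dots,v_{N-1},z_N)$ such that
\[
z_0=x^q_{i,t},\qquad z_N\in\Safe^{q-1}_{i,t+N},
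\]
and, for $0\le j<N$,
\begin{gather*}
z_{j+1}=f_i(z_j,v_j),\quad z_j\in\mathcal X_i,\quad v_j\in\mathcal U_i,\\
g^{q-1}_{i,t+j}(z_j)\preceq0 .
\end{gather*}
The agent solves
\begin{equation}\label{eq:fhocp}
\min_{\text{plans}}\ \sum_{j=0}^{N-1}h_i(z_j)+V_i^{q-1}(z_N,t+N).
\end{equation}
The terminal set is finite, so the objective takes finitely many values.
Hence the minimum is attained whenever a plan exists.

\subsection{Decentralized Learning Model Predictive Control}

At every time $t\ge0$, each agent chooses any minimizer of \eqref{eq:fhocp}
and applies $u^q_{i,t}=v_0$. This produces run $q$, from which the
coordinator prepares iteration $q+1$. Remark~\ref{rem:stop} explains when a
run can be stopped.

\section{Properties of the Decentralized LMPC}

The following statement is \cite[Thm.~1]{zhu}, extended to arbitrary
terminal costs.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:decomp} and~\ref{as:init}, and for any terminal
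costs that are finite on the safe sets, the closed loop has the following
properties for every iteration $q\ge1$ and agent $i$.
\begin{enumerate}
\item Problem \eqref{eq:fhocp} is feasible at every $t\ge0$.
\item $x^q_{i,t}=x_{i,F}$ for all sufficiently large $t$.
\item $\Safe^q_{i,t}\ne\emptyset$ for every $t\ge0$; this also holds for
$q=0$.
\end{enumerate}
Moreover, every run satisfies \eqref{eq:local} and \eqref{eq:coupled}.
\end{theorem}

\begin{proof}
If runs $0,\dots,q$ are successful, then by Assumption~\ref{as:decomp} a
candidate is accepted, at the latest the last one. Since $q\in\Idx$ and
$t\in\Win_t$, we have $x^q_{i,t}\in\Safe^q_{i,t}$, which gives 3). By
Assumption~\ref{as:init} and induction, it remains to suppose that runs
$0,\dots,q-1$ are successful and to prove 1) and the success of run $q$. Fix
an agent, drop its index, and take the candidate accepted after run $q-1$.

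\emph{Feasibility.} Run $q-1$ lies in the safe sets, so by \eqref{eq:test}
its first $N$ steps form a plan at time $0$. The plan chosen at time $t$
ends at some $z_N=x^p_k$ with $p\in\Idx$ and $k\in\Win_{t+N}$. Its
\emph{shift}
\[
(z_1,v_1,\dots,z_N,u^p_k,x^p_{k+1})
\]
is a plan at time $t+1$. Indeed, the added step satisfies \eqref{eq:local}
because it was taken in run $p$, we have $g^{q-1}_{t+N}(z_N)\preceq0$ by
\eqref{eq:test}, and $k+1\in\Win_{t+N+1}$. This proves 1). Every agent
always takes the first step of a plan, so run $q$ satisfies
\eqref{eq:local} and, by \eqref{eq:decomp}, also \eqref{eq:coupled}.

\emph{Convergence.} Let $\tau=\underline t+\max_{p\in\Idx}T^p$. For
$t\ge\tau$, every $k\in\Win_t$ is at least every $T^p$, $p\in\Idx$, so
$\Safe^{q-1}_t=\{x_F\}$. All plans at such a time end at $x_F$ and pay the
same terminal cost. The chosen plan therefore minimizes the number of states
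among $z_0,\dots,z_{N-1}$ that differ from $x_F$. Call this minimum $n_t$.
The shift removes $z_0=x^q_t$ from the list and adds $z_N=x_F$, so
\[
0\le n_{t+1}\le n_t-h(x^q_t)\qquad(t\ge\tau).
\]
As $n_\tau\le N$, we have $x^q_t\ne x_F$ for at most $N$ times $t\ge\tau$.
This proves 2), and run $q$ is successful.
\end{proof}

\begin{remark}
The safe sets are also described in \cite[Sec.~III-A]{zhu} by a backward
recursion. There $\Safe_t=\{x_F\}$ once the stored runs have finished, and
before that $\Safe_t$ consists of the stored states $x^p_k$ with
$g_t(x^p_k)\preceq0$ and $x^p_{k+1}\in\Safe_{t+1}$. The proof applies to
these sets too, because it uses only three facts. The sets contain the
latest run; each point of $\Safe_t$ satisfies $g_t\preceq0$ and has a stored
step into $\Safe_{t+1}$; and the sets are eventually $\{x_F\}$. With the
decomposition of Assumption~\ref{as:decomp}, the first follows by backward
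induction and the others hold by construction.
\end{remark}

The value function does matter for performance. The next statement
corresponds to \cite[Cor.~1]{zhu}. Its proof is the classical one
\cite{lmpc}, and Theorem~\ref{thm:main} does not depend on it.

\begin{corollary}\label{cor:cost}
Under Assumptions~\ref{as:decomp} and~\ref{as:init}, with the windowed value
function, $J^q_{i,0}\le J^{q-1}_{i,0}$ for all $i$ and $q\ge1$. If in
neither run the agent leaves its goal after reaching it, this says that
$T_i^q\le T_i^{q-1}$.
\end{corollary}

\begin{proof}
Drop the agent index, write $V=V^{q-1}$, and let $J_t^*\ge0$ be the optimal
cost in \eqref{eq:fhocp}. Form the shift with a pair $(p,k)$ that attains
$V(z_N,t+N)$. Since $k+1\in\Win_{t+N+1}$,
\begin{align*}
h(z_N)+V(x^p_{k+1},t+N+1)&\le h(x^p_k)+J^p_{k+1}\\
&=V(z_N,t+N).
\end{align*}
Thus $J^*_{t+1}\le J^*_t-h(x^q_t)$, and summing gives $J^q_0\le J^*_0$. The
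first $N$ steps of run $q-1$ form a plan of cost at most $J^{q-1}_0$, so
$J^*_0\le J^{q-1}_0$.
\end{proof}

\begin{remark}\label{rem:stop}
If $x^q_t=x_F$ at some $t\ge\tau$, then resting at the goal is a plan, so
$n_t=0$ and the agent stays there. Its run can be stopped at that time, and
$T^q\le\tau+N$.

Although the theorem of \cite{zhu} concerns the closed loop for all $t\ge0$,
its Algorithm~2 stops each agent at its \emph{first} visit to the goal. Runs
cut in this way and continued at rest still satisfy \eqref{eq:local}. Our
proofs therefore still give 1)--3), and $T_i^q\le T_i^{q-1}$ for the
windowed value function, as long as a candidate is accepted. Acceptance is
assumed at the start of the proof of \cite[Prop.~1]{zhu}. For cut runs it
can fail, as Sec.~\ref{sec:collision} shows.
\end{remark}

\section{Examples}

Both examples use scalar agents with $x_{t+1}=x_t+u_t$.

\subsection{Convergence without Cost Descent}

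Take one agent with no coupling constraint, $\mathcal X=[-5,5]$,
$\mathcal U=\{-2\}\cup[-\tfrac12,1]$ and $x_F=0$. Let $N=1$,
$\underline t=1$, $\bar t=0$, and let run $0$ be
\[
1,\ 2,\ 3,\ 4,\ 2,\ 0,\ 0,\ \dots
\]
The safe sets at times $1,\dots,6$ are
\[
\{1,2\},\ \{2,3\},\ \{3,4\},\ \{4,2\},\ \{2,0\},\ \{0\}.
\]
The unrestricted value function takes the values $0,5,1,3,2$ at the states
$0,1,2,3,4$, and the admissible integer moves are $-2$, $0$ and $1$. The
controller selects state $2$ twice, after which every move is forced. Hence
run $1$ is
\[
1,\ 2,\ 2,\ 3,\ 4,\ 2,\ 0,\ \dots,
\]
with optimal costs $2,2,4,3,2,1,0,\dots$.

The optimal cost rises on the way, so it is not a Lyapunov function, yet
Theorem~\ref{thm:main} applies. The completion time grows from $5$ to $6$,
so Corollary~\ref{cor:cost} does not extend to the unrestricted value
function.

\subsection{Two-Agent Collision Avoidance}\label{sec:collision}

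Take $\mathcal X_i=\mathcal U_i=[-10,10]$, the constraint
$|x_{1,t}-x_{2,t}|\ge1$, $N=2$, $\underline t=\bar t=0$, and the initial run
\begin{align*}
(x^0_{1,t})&=(-2,-2,-2,0,0,\dots),\\
(x^0_{2,t})&=(3,3,0,2,2,\dots).
\end{align*}
Decompose the constraint as $x_{2,t}=x^0_{2,t}$ and
$|x_{1,t}-x^0_{2,t}|\ge1$. At time $0$, the optimal plan of agent $1$ has
the states $-2,0,-2$, so this agent visits its goal at time $1$. In closed
loop it steps aside at time $2$ and returns for good at time $3$.

If it were stopped at its first visit, it would collide with agent $2$ at
time $2$. Every candidate would then contain the colliding states, and by
\eqref{eq:decomp} and \eqref{eq:test} none could be accepted. Stopping at
the first visit with $t\ge\tau$ avoids this.

\section{Conclusion}

Under the assumptions of \cite{zhu}, feasibility and finite-time convergence
of decentralized minimum-time LMPC follow from the sliding window in the
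definition of the safe sets. The window advances with the stored runs, which
lets plans be shifted. It eventually passes their ends, which leaves a count
of at most $N$ states away from the goal. The learned value function enters
only when the performance of successive iterations is compared.

\end{document}
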